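\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cl}{\mathfrak{C}}
\newcommand{\SB}{\mathtt{S}_B}
\newcommand{\gb}{\gamma^{\bullet}}
\newcommand{\inst}[2]{{#1}_{\downarrow #2}}
\newcommand{\disj}[1]{{#1}^{\star}_{\vee}}
\newcommand{\Gb}{\overline{G}}

\title{A Short Completeness Proof\\ for Nested Instantiation Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Echenim and Peltier's theorem that
nesting a nesting-complete instantiation procedure over a base-complete one
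yields a complete and monotonic procedure. A model of the input is built
from a model of its instances, using a projection of the base terms obtained
by compactness. As in the original proof, the nesting procedure must be
invariant on all the clauses it generates, and the base procedure must supply
a term for each sort to be instantiated. We also prove the invariance
assertion of the theorem as it is worded, for clauses of the input set, and
show that it does not extend to all generated clauses.
\end{abstract}

\section{Introduction}

One way to test a set of quantified clauses for satisfiability is to replace
it by some of its ground instances and pass these to a ground solver. An
\emph{instantiation procedure} selects the instances, and it is
\emph{complete} if the selection is always equisatisfiable with the input.
Problems from verification often involve two theories at once. In the clause
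\[ x \not\leq a \vee p(x,z), \]
for instance, an arithmetic guard restricts $x$, while $z$ ranges over an
unrelated sort.

Echenim and Peltier \cite{EP11,EP13} handle such clauses by combining a
procedure for the \emph{base} theory, which contains the guards, with one for
the \emph{nesting} theory, which contains the other literals. Their main
result \cite[Theorem 25]{EP11} gives conditions on each procedure separately
under which the combination is complete. The theories are arbitrary, and
since their axioms may be infinite disjunctions, they need not be compact.

We prove this result by a direct construction. Let $M$ be a model of the
generated instances, and let $G$ be the set of terms selected by the base
procedure. The conditions on that procedure provide a base interpretation $I$
and a map $\pi$ from its elements to $G$ that sends guards false in $I$ to
guards false in $M$. The conditions on the nesting procedure provide a model
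$J$ of those nesting parts whose guards, instantiated in $G$, are false in
$M$. We then evaluate base literals in $I$, and the other literals in $J$
after applying $\pi$. The result is a model of the input.

Two points in the original statement need care. First, the definition of the
combined procedure presupposes that $G$ has a term of each sort to be
instantiated. Second, a property called $\SB$-invariance is both a hypothesis
and a conclusion of the theorem. It is worded for the clauses of the input
set, but the original proof applies the hypothesis to all generated clauses.
We take the hypothesis as it is used there, and prove the conclusion as it is
worded, in a somewhat more general form. Section~\ref{sect:limits} shows that
these choices are forced: the theorem is false without the presupposition,
with the weaker hypothesis, or with the stronger conclusion.

\subsection*{Comparison with Related Work}

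The only earlier proof of the general theorem that we know is that of Echenim
and Peltier.\footnote{All numbered references and comparisons concern the
report \cite{EP11}. We have not checked them against the full text of the
journal version \cite{EP13}.} It starts from an unsatisfiable set and
evaluates it partially in every base interpretation. It then decomposes
substitutions (Proposition 28), generalizes an entailment by means of rigid
variables (Lemma 36), forms a possibly infinite disjunction for each base
interpretation, and extends the completeness of the base procedure to such
disjunctions (Proposition 38, Lemmas 39 and 40). Two model constructions are
verified by structural induction (Lemmas 31 and 36).

Our proof needs no decomposition lemma and no rigid entailment, and it forms
no infinite disjunction. It invokes the completeness of each procedure once,
on ordinary clauses, and the two invocations are independent of each other.
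It has one model construction, verified by checking that a relation is a
congruence. This construction is a variant of those in
\cite[Lemma 31]{EP11} and \cite[Theorem 8]{EP10}, from which we also take the
idea of keeping the nesting parts whose guards are false.

Extending a model by projecting onto the instantiation terms is a known
technique. It is used by Bradley, Manna and Sipma for arrays \cite{BMS06} and
by Ge and de Moura \cite{GM09}, and the uniform models of Horbach, Voigt and
Weidenbach \cite{HVW17} play the same role. In those works the projection is
defined explicitly for the fragment at hand. What we add is that the abstract
conditions of \cite{EP11} already imply the existence of a projection, once
the base interpretation is allowed to change (Lemma~\ref{lem:proj}). That
lemma uses two classical ideas: the formula that Chandra and Merlin associate
with a finite structure \cite{CM77}, and the passage from finite to infinite
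colorings of de Bruijn and Erd\H{o}s \cite{BE51}. The only result we use
without proof is Tychonoff's theorem for finite spaces.

\subsection*{Organization of the Paper}

Section~\ref{sect:prel} fixes the notation. Section~\ref{sect:comb} recalls
the combined procedure, then states and proves the theorem.
Section~\ref{sect:limits} gives the counterexamples announced above, and
Section~\ref{sect:disc} closes with some remarks on the proof.

\section{Preliminaries}
\label{sect:prel}

The framework is that of \cite{EP11}. We recall the part of it that we need.

\subsection{Syntax}

We fix a many-sorted signature with at least one constant and infinitely many
variables of each sort. Atoms are equations $t \simeq u$, predicates being
encoded as functions into a Boolean sort. An \emph{$\omega$-clause} is a set
of literals, read as a disjunction, and a \emph{clause} is a finite
$\omega$-clause. A substitution is \emph{pure} if it maps variables to
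variables. A \emph{grounding} of $C$ assigns ground terms to the variables of
$C$. All substitutions preserve sorts.

The sorts are partitioned into a set $\SB$ of \emph{base} sorts and a set of
\emph{nesting} sorts. A function symbol whose result has a base sort takes
only arguments of base sorts. Terms, variables and literals are called base
or nesting according to their sort. We write $\Omega_B$ for the set of
$\omega$-clauses made of base literals, and $\Omega_N$ for the set of
$\omega$-clauses made of nesting literals in which every base subterm is a
variable.

An \emph{$\SB$-mapping} is a sort-preserving map $\alpha$ from ground base
terms to ground base terms. It acts on terms, clauses and clause sets by
replacing each maximal ground base subterm $t$ with $\alpha(t)$. For a
substitution $\tau$ with ground values, $\tau^\alpha$ is the substitution
$x \mapsto \alpha(x\tau)$ with the same domain. As the base subterms of a
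member of $\Omega_N$ are variables,
\begin{equation}\label{eq:comm}
  \alpha(C\tau) = C\tau^\alpha \qquad \text{for all } C \in \Omega_N .
\end{equation}
We say that $\tau$ is \emph{over} a set $G$ if the maximal base subterms of
its values belong to $G$. Thus $\tau^\alpha$ is over $G$ whenever $\alpha$
takes its values in $G$.

We fix a constant $\bullet_{\mathtt s}$ of each base sort $\mathtt s$. The
substitution $\gb$ sends every base variable to the constant $\bullet$ of its
sort, and the $\SB$-mapping $\kappa$ does the same for every ground base
term. Note that $\kappa \circ \alpha = \kappa$ for every $\SB$-mapping
$\alpha$.

\subsection{Semantics}

As in \cite{EP11}, every element of an interpretation is the value of a
ground term. Up to isomorphism, an \emph{interpretation} $I$ is therefore a
congruence $\equiv_I$ on ground terms: an equivalence relation on the ground
terms of each sort, compatible with the function symbols. A ground atom
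$t \simeq u$ is true in $I$ iff $t \equiv_I u$. We write $I \models C$ if
every ground instance of the $\omega$-clause $C$ contains a literal true in
$I$, and extend this notation to sets.

\subsection{Specifications}

A \emph{specification} $\mathcal A = (\I,\Cl)$ consists of the set $\I$ of
all models of some set of $\omega$-clauses, called its \emph{axioms}, and of
a class $\Cl$ of clause sets that is closed under subsets. A clause set is
\emph{$\mathcal A$-satisfiable} if it has a model in $\I$. An
\emph{instantiation procedure} $\Theta$ maps a clause set $S$ to a set of
ground instances of clauses of $S$. It is \emph{complete} for $\mathcal A$ if
$S$ and $\Theta(S)$ are $\mathcal A$-equisatisfiable for all $S \in \Cl$, and
\emph{monotonic} if $S \subseteq S'$ implies
$\Theta(S) \subseteq \Theta(S')$.

From now on, $\B = (\I_B,\Cl_B)$ is a specification whose axioms and clauses
lie in $\Omega_B$, and $\N = (\I_N,\Cl_N)$ is one whose axioms and clauses
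lie in $\Omega_N$. For a clause $C$, let $C^B$ and $C^N$ be its sets of base
and of nesting literals. For a clause set $S$, let
$S^B = \{C^B \mid C \in S\}$ and $S^N = \{C^N \mid C \in S\}$. The
\emph{hierarchic expansion} $\N[\B]$ is the specification
$(\I_B \cap \I_N, \Cl)$, where $\Cl$ consists of the finite sets $S$ with
$S^B \in \Cl_B$ and $S^N \in \Cl_N$.

\section{Nested Combination of Instantiation Schemes}
\label{sect:comb}

\subsection{Conditions on the Two Procedures}

Call a clause set \emph{admissible} if its clauses are obtained from those of
a single set in $\Cl_N$ by replacing the base variables with ground terms. By
\eqref{eq:comm}, $\SB$-mappings preserve admissibility.

\begin{definition}[{\cite[Definitions 15 and 16]{EP11}}]
An instantiation procedure $\Theta_N$ is \emph{nesting-complete} if, for all
admissible sets $R$ and $R'$:
\begin{itemize}
\item[(N1)] $R$ and $\Theta_N(R)$ are $\N$-equisatisfiable;
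\item[(N2)] $E \in \Theta_N(R)$ implies $\alpha(E) \in \Theta_N(\alpha(R))$,
  for every $\SB$-mapping $\alpha$;
\item[(N3)] $R \subseteq R'$ implies $\Theta_N(R) \subseteq \Theta_N(R')$.
\end{itemize}
\end{definition}

Condition (N2) is $\SB$-invariance as used in the proof in \cite{EP11}. The
wording of Definition 15 there asks for the implication only when $E$ belongs
to the input set. We call that weaker property \emph{$\SB$-invariance on
input clauses}.

For a clause set $T$ and a set $G$ of ground terms, $\inst{T}{G}$ is the set
of instances of clauses of $T$ in which every variable is replaced by a term
of $G$. The set $\disj{T}$ consists of the finite disjunctions
$D_1\rho_1 \vee \dots \vee D_n\rho_n$ with $D_i \in T$ and $\rho_i$ pure.

\begin{definition}[{\cite[Definition 21]{EP11}}]
An instantiation procedure $\Theta_B$ is \emph{base-complete} if there are
finite sets $G_T$ of ground base terms such that, for all $T,T' \in \Cl_B$:
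\begin{itemize}
\item[(B1)] $\Theta_B(T) = \inst{T}{G_T}$, and this set is
  $\B$-equisatisfiable with $T$;
\item[(B2)] $T \subseteq T'$ implies $G_T \subseteq G_{T'}$;
\item[(B3)] $G_{\disj{T}}$ is defined (that is, $\disj{T} \in \Cl_B$) and
  $G_{\disj{T}} \subseteq G_T$.
\end{itemize}
\end{definition}

\subsection{Definition of the Combined Scheme}

\begin{definition}[{\cite[Definition 23]{EP11}}]
\label{def:comb}
For $S \in \Cl$, let $N_S = \Theta_N(S^N\gb)$. The combined procedure
$\Theta = \Theta_N[\Theta_B]$ maps $S$ to the set of clauses
$C\theta'\sigma$ such that:
\begin{itemize}
\item $C \in S$, and $\theta$ assigns ground terms to the nesting variables
  of $C$ in such a way that $C^N\gb\theta \in N_S$;
\item $\theta'$ results from $\theta$ by replacing each occurrence of a
  constant $\bullet_{\mathtt s}$ with its own fresh variable;
\item $\sigma$ maps the variables of $C\theta'$ to terms of $G_{S^B}$.
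\end{itemize}
\end{definition}

The last step presupposes that some $\sigma$ exists, which we record as
follows.
\begin{itemize}
\item[(E)] For $S$, $C$ and $\theta$ as above, $G_{S^B}$ contains a term of
  the sort of each variable of $C\theta'$.
\end{itemize}
Let $\Gb_S$ be $G_{S^B}$ together with $\bullet_{\mathtt s}$ for each base
sort $\mathtt s$ that has no term in $G_{S^B}$. This set has a finite,
nonzero number of terms of every base sort. Under (E), writing $\Gb_S$ for
$G_{S^B}$ in Definition~\ref{def:comb} does not change $\Theta(S)$. The
following criterion is all that the completeness proof needs from the
definition.

\begin{proposition}
\label{prop:member}
Assume (E). Let $C \in S \in \Cl$, and let $\tau$ be a grounding of $C$ over
$\Gb_S$. If $\kappa(C^N\tau) \in N_S$, then $C\tau \in \Theta(S)$.
\end{proposition}

\begin{proof}
Let $\theta$ be the restriction of $\tau^\kappa$ to the nesting variables, so
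that $C^N\gb\theta = \kappa(C^N\tau) \in N_S$. Each fresh variable of
$\theta'$ occupies the position of one maximal base subterm of a value of
$\tau$. Let $\sigma$ map it to that subterm, and agree with $\tau$ on the
base variables of $C$. Then $\sigma$ has its values in $\Gb_S$ and
$C\theta'\sigma = C\tau$.
\end{proof}

\subsection{Completeness}

\begin{theorem}[{cf.\ \cite[Theorem 25]{EP11}}]
\label{theo:main}
Let $\Theta_B$ be base-complete for $\B$, let $\Theta_N$ be nesting-complete
for $\N$, and assume (E). Then $\Theta = \Theta_N[\Theta_B]$ has the
following properties.
\begin{enumerate}
\item It is complete for $\N[\B]$.
\item It is monotonic.
\item It is $\SB$-invariant on input clauses. More generally, let $\alpha$ be
  an $\SB$-mapping, let $S$ and $\alpha(S)$ be in $\Cl$, and let
  $E \in \Theta(S)$. If $\alpha(E) = D\tau$ for some $D \in \alpha(S)$ and
  some grounding $\tau$ of $D$ over $\Gb_{\alpha(S)}$, then
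  $\alpha(E) \in \Theta(\alpha(S))$.
\end{enumerate}
\end{theorem}

The hypotheses of the theorem are in force for the rest of this section. The
proof rests on three lemmas. The first assembles two interpretations, the
second uses the conditions on $\Theta_B$, and the third uses those on
$\Theta_N$.

\subsubsection{Gluing Two Interpretations}

\begin{lemma}
\label{lem:glue}
Let $I$ and $J$ be interpretations, and let $\pi$ be an $\SB$-mapping that is
constant on each $\equiv_I$-class of base terms. There is an interpretation
$K$ such that, for every ground literal $L$,
\[
K \models L \iff
\begin{cases}
I \models L & \text{if $L$ is a base literal,}\\
J \models \pi(L) & \text{if $L$ is a nesting literal.}
\end{cases}
\]
Moreover, $I \in \I_B$ implies $K \in \I_B$, and $J \in \I_N$ implies
$K \in \I_N$.
\end{lemma}

\begin{proof}
Let $t \equiv_K u$ mean $t \equiv_I u$ on base sorts, and
$\pi(t) \equiv_J \pi(u)$ on nesting sorts. This equivalence is compatible
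with the symbols of base result sort, since their arguments are base terms.
On every sort, $t \equiv_K u$ implies $\pi(t) \equiv_J \pi(u)$, because on a
base sort it implies $\pi(t) = \pi(u)$. Hence $\equiv_K$ is also compatible
with each remaining symbol $f$, for which
$\pi(f(t_1,\dots,t_n)) = f(\pi(t_1),\dots,\pi(t_n))$. So $K$ is an
interpretation, and the displayed equivalence is its definition.

The axioms of $\B$ contain only base literals, so they hold in $K$ if they
hold in $I$. If $A$ is an axiom of $\N$ and $\tau$ is a grounding of $A$,
then by \eqref{eq:comm}, $K \models A\tau$ iff $J \models A\tau^\pi$, which
is true when $J \in \I_N$.
\end{proof}

\subsubsection{Projection of Base Terms}

We use Tychonoff's theorem in the following form
(see \cite[Chapter 5]{Kelley}). \emph{Consider a product of finite nonempty
sets and a family of constraints on its points, each depending on finitely
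many coordinates. If every finite subfamily has a solution, then the whole
family has one.} Indeed, the constraints define closed subsets of a compact
space.

\begin{lemma}
\label{lem:proj}
Let $T \in \Cl_B$ and $M \in \I_B$. Let $G \supseteq G_T$ be a set of ground
base terms with a finite, nonzero number of terms of each base sort. There
exist $I \in \I_B$ and an $\SB$-mapping $\pi$ with values in $G$, constant on
each $\equiv_I$-class of base terms, such that for every $D \in T$ and every
grounding $\tau$ of $D$,
\begin{equation}\label{eq:proj}
  I \not\models D\tau \quad\Longrightarrow\quad M \not\models D\tau^\pi .
\end{equation}
\end{lemma}

\begin{proof}
Let
\[ U = \{ E \in \disj{T} \mid M \models \inst{\{E\}}{G} \}. \]
By (B2) and (B3), $U \in \Cl_B$ and
$G_U \subseteq G_{\disj{T}} \subseteq G$. Thus $M \models \inst{U}{G_U}$, and
by (B1), $U$ has a model $I \in \I_B$.

Choosing $\pi$ amounts to choosing, for each $\equiv_I$-class of base terms,
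one of the finitely many terms of $G$ of its sort. Each pair $(D,\tau)$ with
$I \not\models D\tau$ imposes the constraint $M \not\models D\tau^\pi$, which
depends on finitely many of these choices. So it suffices to satisfy the
constraints of finitely many such pairs $(D_1,\tau_1),\dots,(D_n,\tau_n)$.

Take distinct variables $y_e$, of the appropriate sorts, for the classes $e$
of the values of $\tau_1,\dots,\tau_n$. Let $\rho_i$ map each variable $x$ of
$D_i$ to $y_e$, where $e$ is the class of $x\tau_i$, and put
\[ E = D_1\rho_1 \vee \dots \vee D_n\rho_n \in \disj{T}. \]
Replacing each $y_e$ by a member of $e$ makes $E$ false in $I$, so
$E \notin U$. By the definition of $U$, there is a grounding $\sigma$ of $E$
with values in $G$ such that $M \not\models E\sigma$. Any $\pi$ that takes
the value $y_e\sigma$ on each of these classes $e$ satisfies the $n$
constraints, since $D_i\tau_i^\pi = D_i\rho_i\sigma \subseteq E\sigma$.
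\end{proof}

\subsubsection{Satisfying the Nesting Parts}

\begin{lemma}
\label{lem:nest}
Let $S \in \Cl$, and let $M \in \I_N$ be a model of $\Theta(S)$. Let $R$ be
the set of clauses $C^N\eta$ such that $C \in S$, $\eta$ maps the base
variables of $C$ to terms of $\Gb_S$, and $M \not\models C^B\eta$. Then $R$
is $\N$-satisfiable.
\end{lemma}

\begin{proof}
The set $R$ is admissible and $\kappa(R) \subseteq S^N\gb$. Let $r$ be an
$\SB$-mapping with values in $\Gb_S$ that fixes every term of $\Gb_S$. A
clause $E \in \Theta_N(R)$ has the form $C^N\tau$, where $C$ and $\eta$ are
as in the statement and $\tau$ is a grounding of $C$ extending $\eta$. By
\eqref{eq:comm}, (N2) and (N3),
\[
 \kappa(C^N\tau^r) = \kappa(r(E)) = \kappa(E)
 \in \Theta_N(\kappa(R)) \subseteq N_S .
\]
By Proposition~\ref{prop:member}, $\Theta(S)$ contains
$C\tau^r = C^B\eta \vee r(E)$, and therefore $M \models r(E)$. Now apply
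Lemma~\ref{lem:glue} with syntactic equality for $\equiv_I$, with $J = M$ and
with $\pi = r$. It gives a model of $\Theta_N(R)$ in $\I_N$, and we conclude
by (N1).
\end{proof}

\subsubsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
\emph{Completeness.} Let $S \in \Cl$. Every model of $S$ satisfies
$\Theta(S)$, which consists of instances of its clauses. Conversely, let
$M \in \I_B \cap \I_N$ satisfy $\Theta(S)$. Take $I$ and $\pi$ from
Lemma~\ref{lem:proj}, with $T = S^B$ and $G = \Gb_S$. Take a model
$J \in \I_N$ of the set $R$ of Lemma~\ref{lem:nest}. Let
$K \in \I_B \cap \I_N$ be obtained from $I$, $J$ and $\pi$ by
Lemma~\ref{lem:glue}.

Consider $C \in S$ and a grounding $\tau$ of $C$. If $I \models C^B\tau$,
then $K \models C^B\tau$. Otherwise $M \not\models C^B\tau^\pi$ by
\eqref{eq:proj}, so $\pi(C^N\tau) = C^N\tau^\pi$ is a ground instance of a
clause of $R$. It is thus true in $J$, which means that $K \models C^N\tau$.
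In both cases $K \models C\tau$. Hence $K \models S$.

\emph{Monotonicity.} If $S \subseteq S'$, then $N_S \subseteq N_{S'}$ by (N3)
and $G_{S^B} \subseteq G_{(S')^B}$ by (B2). Every choice of $C$, $\theta$ and
$\sigma$ allowed for $S$ in Definition~\ref{def:comb} is therefore allowed
for $S'$.

\emph{Invariance.} Write $E = C\theta'\sigma$ as in
Definition~\ref{def:comb}. The clause $D^N\tau = \alpha(C^N\theta'\sigma)$
and the clause $C^N\gb\theta \in N_S$ have the same image under $\kappa$,
since $\theta'$, $\sigma$ and $\alpha$ only alter base subterms. Hence, by
(N2),
\[
 \kappa(D^N\tau) \in \kappa(N_S) \subseteq \Theta_N(\kappa(S^N\gb)) = N_S .
\]
As $S^N$ contains no ground base term, $\alpha(S)^N = S^N$ and
$N_{\alpha(S)} = N_S$. Proposition~\ref{prop:member} now gives
$D\tau \in \Theta(\alpha(S))$. If $E$ belongs to $S$, this applies with
$D = \alpha(E)$ and the empty substitution, because $E$ is ground.
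\end{proof}

\section{Limits of the Statement}
\label{sect:limits}

This section justifies the way Theorem~\ref{theo:main} is stated, and is not
needed for its proof. In the examples there is a single base sort, neither
specification has axioms, and $\Cl_N$ contains all sets of clauses from
$\Omega_N$. Let $\Theta_{\mathrm{all}}$ be the procedure that returns all
ground instances. It clearly satisfies (N1)--(N3).

\begin{example}[Assumption (E) is needed]
\label{ex:empty}
Let the base symbols be $0$ and a unary symbol $s$, and let $\Cl_B$ consist
of all sets of ground base clauses. For any fixed finite set $G_0$ of ground
base terms, the choice $G_T = G_0$ satisfies (B1)--(B3). Take
$\Theta_N = \Theta_{\mathrm{all}}$ and the unsatisfiable set
$S = \{p(x), \neg p(x)\}$, where $x$ is a base variable and $p(x)$ is a
nesting literal. If $G_0 = \emptyset$, no substitution $\sigma$ exists, and
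$\Theta(S) = \emptyset$ is satisfiable.
\end{example}

\begin{example}[Invariance fails for generated clauses]
In Example~\ref{ex:empty}, take $G_0 = \{0\}$ instead. All the hypotheses of
the theorem hold, and $\Theta(S) = \{p(0), \neg p(0)\}$. If
$\alpha(0) = s(0)$, then $\alpha(S) = S$, but $\alpha(p(0)) = p(s(0))$ is not
in $\Theta(\alpha(S))$.
\end{example}

\begin{example}[Invariance on input clauses is too weak a hypothesis]
Let the base symbols be three constants $a$, $b$, $\bullet$. Then
$G_T = \{a,b,\bullet\}$ satisfies (B1)--(B3) on all sets of base clauses, and
(E) holds. Let $c$, $d$ be constants and $z$ a variable of a nesting sort.
Let $\Theta_N$ act like $\Theta_{\mathrm{all}}$, except that the clause
$f(\bullet,z) \not\simeq f(\bullet,z)$ contributes only its instance with
$z \mapsto c$. This instance is unsatisfiable, so (N1) holds. The procedure
works clause by clause and keeps ground clauses, so it is monotonic and
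$\SB$-invariant on input clauses. The set
\[
S = \{\, x \not\simeq a \vee y \not\simeq b \vee f(x,z) \not\simeq f(y,z),
\quad f(x,d) \simeq f(y,d) \,\}
\]
is unsatisfiable, as the values $a,b,d$ for $x,y,z$ show. But $\Theta(S)$
instantiates $z$ only by $c$. It is satisfied by keeping all constants
distinct and making $f(\cdot,c)$ injective and $f(\cdot,d)$ constant.
\end{example}

\section{Discussion}
\label{sect:disc}

The completeness proof uses the base conditions only through
Lemma~\ref{lem:proj}. Their role is thus to guarantee a projection of the
kind that is built by hand for specific fragments in \cite{BMS06,GM09,HVW17}.
The nesting conditions are applied only to $R$, $\kappa(R)$ and $S^N\gb$,
which are finite, so it is enough to verify (N1)--(N3) on finite admissible
sets. The proof in \cite{EP11} applies them to sets that may be infinite.

The compactness argument concerns choices among finitely many terms, and asks
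for no compactness of $\B$ or $\N$. It takes the place of
\cite[Lemma 39]{EP11}, which asserts that infinite disjunctions can be
replaced by finite subclauses without changing the set of instances over a
finite set $G$. That assertion does not hold as stated. Take
$\bigvee_{i \in \mathbb N} q(x_i,x_{i+1})$ and $G = \{a,b\}$. Every instance
of this $\omega$-clause is nonempty, and contains a literal $q(b,\cdot)$
whenever it contains $q(a,b)$. A nonempty finite subclause has an instance
without this property: send its last variable to $b$ and the others to $a$.
The proof given here does not depend on that step.

\end{document}
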